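# The Price of Monitoring in Piecewise-Stationary Bandits with Knapsacks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal competitive ratio of piecewise-stationary Bandits with Knapsacks (Bwk) up to a universal constant. The benchmark is dynamic, no additive loss is allowed, and the budget may be as small as a logarithm. Consider $K$ arms, $T$ rounds, $L$ stationary pieces, a budget $B$, and mean outcomes in $[\eta_{\min},\eta_{\max}]$. Under mild side conditions the ratio has order

$$1+\log\frac{\eta_{\max}}{\eta_{\min}}+\frac{\eta_{\max}}{B}\sqrt{\frac{KLT}{\eta_{\min}}},$$

until the last term reaches the ratio of blind play. If change points can react to the decision maker, the last term is squared. One algorithm attains both ratios without knowing $L$, and it also handles many resources. The main ingredient is a tight quadratic law: when most pieces are too short to be noticed, the attainable reward is proportional to the square of the optimum.

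## 1 Introduction

In a Bwk problem, a decision maker (DM) repeatedly pulls an arm, collects a random reward, and spends a random amount of a limited inventory. Only the outcome of the pulled arm is observed. The stationary problem admits sublinear regret (Badanidiyuru et al., 2018). For adversarial outcomes, competitive ratios are known against a static benchmark (Immorlica et al., 2019; Kesselheim and Singla, 2020). Liu et al. (2022) obtain sublinear regret against the dynamic benchmark, but need a sublinear global variation, which a single change point can violate.

Zhang and Cheung (2024) avoid this condition in a piecewise-stationary model. They achieve ratio $O(\log(\eta_{\max}/\eta_{\min}))$ against the dynamic benchmark, provided that both $B$ and the optimum are $\tilde\Omega(L\sqrt{KT/\eta_{\min}})$. Their matching lower bound has one arm and deterministic outcomes, so it measures the cost of not knowing the future.

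Bandit feedback creates a second cost. Watching for a change consumes the inventory that is needed to exploit it. This cost can be polynomial, since Immorlica et al. (2019) prove a lower bound of $T/B^2$ against the dynamic benchmark. We ask how large it is for given $B,K,L,T,\eta_{\min},\eta_{\max}$. This includes budgets at which changes cannot be tracked and regret bounds are vacuous.

**Our contributions.** On **performance guarantee**, we answer the question up to a constant. Let there be $d$ resources, put $\kappa=\eta_{\max}/\eta_{\min}$, and define

$$M=\log_2(128d\kappa^2),\qquad Z=\frac{\eta_{\max}}{B}\sqrt{\frac{KLT}{\eta_{\min}}},\qquad Q=\min\Big\{\kappa^2,\ \min\{K,\kappa\}\frac{\eta_{\max}T}{B}\Big\}.$$

Pulling random arms at an even pace has ratio $O(Q)$. Under the assumptions of Section 2.2, Theorem 4.5 shows that the optimal ratio is

$$\Theta\big(M+\min\{Z,Q\}\big)\quad\text{or}\quad\Theta\big(M+\min\{Z^2,Q\}\big), \tag{1}$$

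according to whether the change points are fixed in advance or may react to the DM.

On **algorithm design** (Section 3.1), we introduce self-financing accounts. The algorithm uses no confidence interval, change detector or linear program. Its bounds contain no factor $\log T$ or $\log K$ when $T$ is known.

On **modeling**, we find which prior knowledge matters. Knowing $L$ is worth at most a constant factor. Not knowing $T$ multiplies $Z$ by roughly $\sqrt{\log T}$, and this loss is unavoidable in general (Section 4.4).

## 2 Model

### 2.1 Problem formulation

**Problem dynamics.** There are $K$ arms, a null arm with zero outcomes, and $B$ units of each of $d$ resources. Pulling arm $a$ in round $t\le T$ yields and reveals $(R_t(a),C_t(a))\in[0,1]\times[0,1]^d$. The total consumption of each resource must be at most $B$ with certainty. We write REW for the total reward.

Let $\mathcal F_t$ contain everything up to the end of round $t$. Given $\mathcal F_{t-1}$, the outcomes of round $t$ have means $(r_t(a),c_t(a))$ and are independent of the DM's coins in that round. The horizon splits into at most $L$ intervals, called pieces, on which all means are constant.

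An instance is *oblivious* if the means are deterministic, as in Zhang and Cheung (2024). In an *adaptive* instance they are only $\mathcal F_{t-1}$-measurable, with at most $L$ pieces on every sample path.

**Goal and benchmark.** Let piece $l$ have length $T_l$ and means $(r^{(l)},c^{(l)})$. Vector inequalities are coordinatewise. The fluid benchmark is

$$\text{FA}:\quad\max_{y\ge0}\ \sum_{l,a}r^{(l)}(a)y_l(a)\quad\text{s.t.}\quad\sum_{l,a}c^{(l)}(a)y_l(a)\le B\mathbf 1,\qquad\sum_ay_l(a)\le T_l\quad\forall l.$$

The competitive ratio of an algorithm is the supremum of $\mathbb E[\text{opt(FA)}]/\mathbb E[\text{REW}]$ over instances. Let $\mathrm{CR}_{\rm obl}$ and $\mathrm{CR}_{\rm ad}$ be the best ratios on oblivious and adaptive instances when all parameters are known.

We write $\lesssim$ and $\gtrsim$ for inequalities up to a universal constant, and set

$$n=\frac{B}{\eta_{\max}},\qquad V_0=\eta_{\min}n,\qquad W=\frac{KT}{n},\qquad L'=L+dM.$$

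The DM can always afford about $n$ pulls, which earn about $V_0$ or more. If these pulls are spread evenly, each arm is visited once every $W$ rounds. Note that $Z^2=LW/V_0$ and $Q=\min\{\kappa^2,\kappa T/n,W\}$.

### 2.2 Assumptions, limitations and discussions

The first assumption is in force throughout.

**Assumption 2.1.** All mean rewards and consumptions of non-null arms lie in a known interval $[\eta_{\min},\eta_{\max}]\subseteq(0,1]$. Moreover, $B\ge16M$ and $n\le T$.

It implies

$$\text{opt(FA)}\le\min\{\kappa B,\ \eta_{\max}T\}=V_0\min\{\kappa^2,\ \kappa T/n\}. \tag{2}$$

The second assumption is used only to make the upper and lower bounds meet.

**Assumption 2.2.** $K\ge2$, $T\ge Mn$, $L\ge dM$ and $d\le2^\kappa$.

For $d=1$, this asks for two arms and for room for logarithmically many pieces of length $n$. The lower bound of Zhang and Cheung (2024) needs the same room. We do not claim tightness outside Assumption 2.2, and we have not optimized the constants.

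### 2.3 High-level idea of the algorithm

Suppose the benchmark earns $G$ from one arm during one piece, where $1\le G\le W$. Evenly spread probes see this arm pay with probability about $G/W$. If a single observed payment were enough to secure a constant fraction of the piece, the DM would earn about $G^2/W$ from it. Over $L$ pieces of total value $V$, this gives $V^2/(LW)$.

The DM must therefore act on one observation. It opens an *account* for the arm, with one unit of money. The account receives the arm's rewards, buys inventory at current prices, and closes when it cannot pay. Time goes to the account with the highest income per pull. A good account keeps a high priority with constant probability. Other accounts can obstruct it only by using money that the DM has already earned.

## 3 Warm-up: Adaptive change points

### 3.1 Self-Financing Accounts (SFA) algorithm

Put $\beta=B/(4M)$ and $\lambda^0=1/(128d\kappa)$. SFA probes with probability $\gamma_t$ in round $t$, using one of two schedules.

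- **Known horizon:** $\gamma_t=n/(32T)$.
- **Unknown horizon:** $\gamma_t=1/(32\varphi(t/n+e^e))$, where $\varphi(y)=y\ln y\,(\ln\ln y)^2$.

Both schedules are non-increasing and at most $1/32$. Since $\int_{e^e}^\infty dy/\varphi(y)=1$, both satisfy $n\lesssim\sum_{t\le T}\gamma_t\le n/32$. Write $\bar W=K/\gamma_T$, which equals $32W$ for a known horizon.

Account $j$ stores an arm, its income $S_j$, its number of pulls $N_j$, its consumption $D_j\in\mathbb R^d$, and its payments $P_j$. Its *index* is $S_j/(N_j+1)$. An arm may have several accounts.

The *overhead* $H_i$ is the amount of resource $i$ consumed by probes, plus three times the number of accounts opened so far. Probing is *enabled* while $\max_iH_i\le B/2$.

---

**Algorithm 1** Self-Financing Accounts (SFA)

Set the prices to $\lambda=\lambda^0\mathbf 1$. In round $t$, toss a coin that shows heads with probability $\gamma_t$.

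1. **Heads, and probing is enabled.** Pull a uniformly random arm and observe $(R,C)$. With probability $R$, open an account for this arm with $S=1$ and $N,D,P$ zero.
2. **Tails, some account is open, and $\max_i\lambda_i<\kappa$.** *Serve* an open account $j$ of largest index:
   - Pull its arm and observe $(R,C)$.
   - Let $u=(D_j+C-2\cdot\mathbf 1)_+-(D_j-2\cdot\mathbf 1)_+$.
   - Add $R,1,C$ to $S_j,N_j,D_j$ respectively.
   - If $P_j+\lambda\cdot u\le S_j$, add $\lambda\cdot u$ to $P_j$ and then multiply each $\lambda_i$ by $1+u_i/\beta$. Otherwise close $j$ permanently.
3. **In all other cases,** pull the null arm.

---

Thus the first two units of each resource are free for every account.

### 3.2 Performance guarantee of SFA

Let $\lambda_t$ be the price vector at the start of round $t$. Let $Y$ be the final total income of all accounts, and let $\mathcal E$ be the event that probing is never disabled. The following facts are proved in Appendix B.1.

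**Lemma 3.1.** *On every instance:*

*(a) SFA respects all budgets.*

*(b) The payments in any interval of rounds equal $\beta$ times the increase of $\|\lambda\|_1$. Total payments are at most $Y$, and $\mathbb E[Y]=\mathbb E[\mathrm{REW}]$.*

*(c) $\Pr(\mathcal E^c)\le de^{-B/15}\le1/(128\kappa^2)$.*

*(d) $\mathbb E[\mathrm{REW}]\gtrsim V_0+\mathbb E[\mathrm{opt(FA)}]/\bar W$.*

**Theorem 3.2.** *On every adaptive instance, SFA satisfies*

$$\mathbb E[\mathrm{opt(FA)}]\lesssim M\,\mathbb E[\mathrm{REW}]+L'\bar W.$$

*Moreover, for any $\delta\in(0,1)$, with probability at least $1-2\delta-de^{-B/15}$,*

$$\mathrm{opt(FA)}\lesssim M\cdot\mathrm{REW}+L'\bar W+(M+\bar W)\ln(1/\delta).$$

### 3.3 Analysis

Three claims support both of our upper bounds. They are proved in Appendices B.2 and B.3. Call $(r,c)$ *in range* if $r$ and all entries of $c$ lie in $[\eta_{\min},\eta_{\max}]$. Let $\iota_t$ be the index, before the pull, of the account served in round $t$. Set $\iota_t=0$ if none is served.

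**Claim 1.** Suppose an account for arm $a$ is opened at a stopping time $\tau$. Let $(r,c)$ be in range and let $\Lambda\ge0$ satisfy $\Lambda\cdot c\le r/32$, all three being $\mathcal F_\tau$-measurable. Call a round $t>\tau$ *regular* if $r_s(a)\ge r$, $c_s(a)\le c$ and $\lambda_s\le\Lambda$ for all $s\in(\tau,t]$. Given $\mathcal F_\tau$, with probability at least $5/8$, every regular round with tails has $\iota_t\ge r/4$.

**Claim 2.** On every sample path, for any numbers $\theta_t\in[\eta_{\min}/4,\eta_{\max}/4]$,

$$\sum_t\theta_t\mathbf 1(\iota_t\ge\theta_t)\le MY/2.$$

**Claim 3.** On every sample path, for any pairs $(r_k,c_k)$ in range and weights $y_k\ge0$ with $\sum_ky_kc_k\le B\mathbf 1$,

$$\sum_ky_kr_k\mathbf 1(\lambda_{T+1}\cdot c_k>r_k/64)\le512MY.$$

**Sketch proof of Theorem 3.2.** Claim 3 covers the arms that become too expensive. We cut the remaining value into blocks worth about $\bar W$ each. By Claim 1, a complete block has a constant chance of being served at a high index, and Claim 2 charges such blocks to $Y$. Only $O(L')$ blocks are incomplete. Appendix C.1 gives the full proof.

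## 4 Oblivious change points

### 4.1 Performance guarantee of SFA

Theorem 3.2 says nothing when $\text{opt(FA)}\le L'\bar W$. The next theorem covers this range, for the same algorithm.

**Theorem 4.1 (Quadratic law).** *On every oblivious instance with $V=\mathrm{opt(FA)}$, SFA satisfies*

$$\mathbb E[\mathrm{REW}]\gtrsim V_0+\frac V{\bar W}+\min\Big\{\frac VM,\ \frac{V^2}{L'\bar W}\Big\}.$$

### 4.2 Analysis

We prove a stronger statement that does not involve $L$. A *block* $b$ consists of an interval $I_b$ of even length, an arm $a_b$, and a pair $(r_b,c_b)$ in range. We require

$$r_t(a_b)\ge r_b\ \text{ and }\ c_t(a_b)\le c_b\ \text{ for all }t\in I_b,\qquad|I_b|\,\|c_b\|_1\le\beta.$$

The value of the block is $G_b=|I_b|r_b$. A *plan* is a deterministic family of blocks with disjoint intervals and $\sum_b|I_b|c_b\le B\mathbf 1$.

**Lemma 4.2.** *For every plan, with $q_b=G_b/(2\bar W)$,*

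$$\mathbb E[\mathrm{REW}]\ge\frac1{2176}\sum_bG_b\min\{q_b,\ 1/M\}.$$

Fix a block and put $\theta_b=r_b/4$. Call an account *high* if it is open and its index is at least $\theta_b$. The *backlog* at the start of round $t$ is

$$A_t=\sum_{j\text{ high}}(S_j-\theta_bN_j).$$

Round $t$ is *clear* if probing is enabled, $\lambda_t\cdot c_b\le r_b/64$, and $A_t\le G_b/32$. Let $\mathcal C_b$ be the event that all rounds in the first half of $I_b$ are clear. Let $\mathcal T_b$ be the event that at least half of the coins in its second half are tails.

**Claim 4.** $\displaystyle\sum_bG_b\frac{q_b}{1+q_b}\Pr(\mathcal C_b)\le256\,\mathbb E[Y]$.

**Claim 5.** On every sample path, $\sum_bG_b\mathbf 1(\mathcal E\cap\mathcal T_b\cap\mathcal C_b^c)\le576MY$.

Claim 4 loses no factor $M$, and Claim 5 loses no detection probability. This is why the two terms in (1) add rather than multiply. Appendices C.2–C.4 prove both claims, Lemma 4.2 and Theorem 4.1.

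*Remark 4.3 (Stationarity is used sparingly).* Lemma 4.2 constrains only the arm that the plan uses, and only by one-sided bounds. All other means may change adaptively in every round.

### 4.3 Matching lower bounds on the competitive ratio

**Lemma 4.4.** *Let $K\ge2$, $L\ge3$ and $V_0\le V\le\min\{\kappa B,\eta_{\max}T\}$. Fix any algorithm, which may know $V$.*

*(a) Some oblivious instance has $V/4\le\mathrm{opt(FA)}\le3V/2$ and*

$$\mathbb E[\mathrm{REW}]\le V_0+\frac{16V}W+\frac{16V^2}{LW}.$$

*(b) If also $V\le LW/64$, some adaptive instance has $\mathbb E[\mathrm{opt(FA)}]\ge V/8$ and $\mathbb E[\mathrm{REW}]\le V_0+8V/W$.*

Part (a) shows that, for a known horizon, Theorem 4.1 is tight at every such value $V\le LW/M$ when $L\ge dM$. Part (b) shows that adaptive change points remove the quadratic term altogether. We now state the main result.

**Theorem 4.5.** *Under Assumptions 2.1 and 2.2,*

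$$\mathrm{CR}_{\rm obl}=\Theta\big(M+\min\{Z,Q\}\big),\qquad\mathrm{CR}_{\rm ad}=\Theta\big(M+\min\{Z^2,Q\}\big),$$

*with universal constants. SFA with the known-horizon schedule attains both ratios and does not use $L$.*

The proofs are in Appendices C.5 and C.6. Unless blind play already has ratio $O(M)$, a ratio of $O(M)$ on oblivious instances is therefore possible exactly when

$$B\gtrsim\frac{\eta_{\max}}M\sqrt{\frac{KLT}{\eta_{\min}}}.$$

For an example below this threshold, take $d=\eta_{\max}=1$, $K=2$, $L=T^{1/2}$, $\kappa=T^{1/4}$ and $B=T^{3/4}$. The two optimal ratios are $\Theta(T^{1/8})$ and $\Theta(T^{1/4})$.

### 4.4 The cost of an unknown horizon

**Theorem 4.6.** *(a) Let $L\ge dM$ and $y=T/n+e^e$. On oblivious instances, SFA with the unknown-horizon schedule has ratio $O(M+Z\sqrt{\ln y}\,\ln\ln y)$.*

*(b) For each integer $J\ge22$, there are values of $d,K,L,B,\eta_{\min},\eta_{\max}$ with the following property. Every algorithm that does not know $T$ has ratio $\Omega(\sqrt J\cdot\mathrm{CR}_{\rm obl})$ on oblivious instances at some horizon $T$ with $\log_2(T/n)\le2J$. Assumptions 2.1 and 2.2 hold at that horizon.*

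The proof is in Appendix C.7. The factor $\ln\ln y$ between the two parts remains open.

# A Comparison with existing literature

## A.1 Piecewise-stationary and adversarial Bwk

The closest result is Theorem 4.2 of Zhang and Cheung (2024). It holds with high probability for unknown $T$ and $L$, and deducts $\tilde O(L\sqrt{KT/\eta_{\min}})$ from opt(FA). Under their condition on $B$ and with $d=1$, our Theorem 3.2 deducts only $\tilde O(\sqrt{KT\eta_{\min}})$, also without knowing $T$ or $L$. For $d$ resources their ratio is $O(d\log\kappa)$, in place of our $O(M)$.

When $L$ is known, their Remark 4.3 lowers the required budget to $\tilde\Omega(\sqrt{KLT/\eta_{\min}})$. For $\eta_{\max}=1$, Theorem 4.5 shows that this is the right threshold up to logarithms, that reaching it needs no knowledge of $L$, and what happens below it.

The quadratic law corresponds to a ratio of $LW/V$. At $V=B$ and $\eta_{\max}=1$ this is $KLT/B^2$, in agreement with the $T/B^2$ bound of Immorlica et al. (2019). Slivkins et al. (2024) treat switching environments against a weaker pacing benchmark. Qian and Wei (2026) separate oblivious from adaptive adversaries in switching bandits without resources, for the different goal of simultaneously optimal static and dynamic regret.

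## A.2 Sources of the techniques

Exponential prices come from online packing (Awerbuch et al., 1993; Zhou et al., 2008; Buchbinder and Naor, 2009). Cheung et al. (2022) combine such prices with bandit learning. Keeping an arm for as long as it pays goes back to Robbins (1952) and is central in infinite-armed bandits (Berry et al., 1997). Random probing is used by Zhang and Cheung (2024).

Hiding a short good interval is a standard lower-bound device (Garivier and Moulines, 2011). The two logarithmic bounds in Appendix C.6 adapt Theorem 4.5 of Zhang and Cheung (2024) and the halving argument of Azar et al. (1995).

# B Auxiliary results

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $x$ with probability at most $1/x$. We also use the convexity bound $\mathbb E[y^X]\le1+(y-1)\mathbb E[X]$ for $X\in[0,1]$ and $y>0$.

## B.1 Proof of Lemma 3.1

(a) An account's consumption of resource $i$ consists of at most two free units, its paid amounts $u_i$, and at most one unpaid unit when it closes. So total consumption is at most $H_i$ plus all paid amounts. A probe raises $H_i$ by at most $4$, hence $H_i\le B/2+4$.

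Since $1+x\ge2^x$ on $[0,1]$, a paid total of $U$ gives $\lambda_i\ge\lambda^02^{U/\beta}$. Service requires $\lambda_i<\kappa=\lambda^02^M$. The paid total is therefore at most $\beta M+1=B/4+1$. Finally, $3B/4+5\le B$.

(b) A payment $\lambda\cdot u$ raises $\|\lambda\|_1$ by $\lambda\cdot u/\beta$, and always $P_j\le S_j$. A service adds its reward to the income. A probe with reward $R$ adds $1$ with probability $R$.

(c) The increment of $H_i/4$ in round $t$ lies in $[0,1]$ and has conditional mean at most $\eta_{\max}\gamma_t$. Hence $\mathbb E[e^{H_i/4}]\le e^{(e-1)B/32}$ at the end of the horizon. Markov's inequality gives

$$\Pr(H_i>B/2)\le e^{-(5-e)B/32}\le e^{-B/15}.$$

Now take a union bound and use $B\ge16M$.

(d) Counting only the rewards of probes gives

$$\mathbb E[\text{REW}]\ge\Pr(\mathcal E)\,\eta_{\min}\sum_{t\le T}\gamma_t\gtrsim V_0,$$

$$\mathbb E[\text{REW}]\ge\frac1{\bar W}\mathbb E\Big[\mathbf 1(\mathcal E)\sum_t\max_ar_t(a)\Big]\ge\frac{\mathbb E[\mathbf 1(\mathcal E)\,\text{opt(FA)}]}{\bar W}.$$

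It remains to note that (2) and part (c) give

$$\mathbb E[\mathbf 1(\mathcal E^c)\,\text{opt(FA)}]\le V_0/128. \tag{3}$$

$\square$

## B.2 Proof of Claim 1

Condition on $\mathcal F_\tau$. Let $S(t),N(t),D(t)$ be the account's statistics after round $t$, frozen after the last regular round. Whether round $t$ is regular, and whether it serves the account, are determined by $\mathcal F_{t-1}$ and the coin.

**Rewards.** A pull of the arm in a regular round satisfies $\mathbb E[e^{-3R}]\le1-(1-e^{-3})r\le e^{-3r/4}$. Thus

$$\exp\big(-3(S(t)-1-rN(t)/4)\big)$$

is a supermartingale that starts at $1$. If $S(t)<r(N(t)+1)/4$, it exceeds $e^{9/4}$. So, outside an event of probability $e^{-9/4}<1/8$,

$$S(t)\ge r(N(t)+1)/4\quad\text{for all }t. \tag{4}$$

**Consumption.** For $y\ge1$ we have $y-1\le y\ln y$. Hence $y^{D_i(t)-yc_iN(t)}$ is a supermartingale that starts at $1$. Put

$$X_i=\max_t\frac{(D_i(t)-2)_+}{\max\{N(t),1\}}.$$

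Ville's inequality gives $\Pr(X_i>yc_i)\le y^{-2}$, and integration gives $\mathbb E[X_i]\le2c_i$. Therefore $\mathbb E[\Lambda\cdot X]\le r/16$, and $\Lambda\cdot X\le r/4$ outside an event of probability $1/4$.

With probability at least $5/8$, both this bound and (4) hold. The total billed to the account through any regular round $t$ is then at most

$$\Lambda\cdot(D(t)-2\cdot\mathbf 1)_+\le rN(t)/4\le S(t).$$

So the account stays open, with index at least $r/4$. In a regular round we also have $\lambda_{t,i}\le r/(32c_i)<\kappa$. On tails, SFA therefore serves an account of index at least $r/4$. $\square$

## B.3 Proofs of Claims 2 and 3

**Claim 2.** Let $S$ be the final income of an account. Its index at its $k$-th service is at most $S/k$. That service contributes at most $\min\{\eta_{\max}/4,S/k\}$, and contributes nothing if $k>4S/\eta_{\min}$. The account thus contributes at most

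$$\int_0^{4S/\eta_{\min}}\min\{\eta_{\max}/4,\ S/x\}\,dx=S(1+\ln\kappa)\le SM/2.$$

Sum over the accounts. $\square$

**Claim 3.** We have $\lambda^0\|c_k\|_1\le\eta_{\min}/128\le r_k/128$. Each counted pair therefore satisfies $r_k\le128(\lambda_{T+1}-\lambda^0\mathbf 1)\cdot c_k$. By Lemma 3.1(b), the sum is at most

$$128B\,\|\lambda_{T+1}-\lambda^0\mathbf 1\|_1\le128BY/\beta=512MY.\qquad\square$$

# C Proofs

## C.1 Proof of Theorem 3.2

A *stage* is a maximal interval on which the means and all integers $\lfloor\log_2(\lambda_{t,i}/\lambda^0)\rfloor$ are constant. Prices are non-decreasing and stay below $2\kappa$, so there are at most $L+d(M+1)\le2L'$ stages. Whether a stage begins in round $t$ is $\mathcal F_{t-1}$-measurable.

In a stage that begins at $t_0$, call an arm *cheap* if $\lambda_{t_0}\cdot c_{t_0}(a)\le r_{t_0}(a)/64$. Spread an optimal solution of FA evenly over the rounds of each piece. By Claim 3, arms that are not cheap in their stage contribute at most $512MY$ to opt(FA).

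In each stage with a cheap arm, let $a$ be a cheap arm of largest mean reward $r$. Put $h=\lceil\bar W/r\rceil$. Tile the stage from its start with blocks of length $2h$, the last of which may be incomplete. If $J$ is the total number of blocks, then $2hr\le4\bar W$ gives

$$\text{opt(FA)}\le512MY+4\bar WJ. \tag{5}$$

Call a block *missed* if it is complete, probing is enabled throughout it, and fewer than $h/2$ of its rounds have $\iota_t\ge r/4$. Condition on the history before the block. A miss requires one of three events.

- The first half is completed with probing enabled, but no account for $a$ is opened in it. This has probability at most $(1-r/\bar W)^h\le1/e$.
- The first such account fails the conclusion of Claim 1 with $c=c_{t_0}(a)$ and $\Lambda=2\lambda_{t_0}$. For this choice all later rounds of the stage are regular. This has probability at most $3/8$.
- The second half contains more than $h/2$ heads. By Markov's inequality this has probability at most $1/16$.

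These probabilities sum to less than $5/6$. Let $J'$ count the blocks that are not missed. Since $e^{1/10}(5/6+1/(6e))<1$, successive conditioning gives $\mathbb E[e^{J/10-J'}]\le1$. Hence $\Xi=(J/10-J')_+$ satisfies $\Pr(\Xi>x)\le e^{-x}$ and $\mathbb E[\Xi]\le1$.

At most $2L'$ blocks are incomplete. On $\mathcal E$, each complete block that is not missed contributes at least $rh/8\ge\bar W/8$ to the sum in Claim 2, where we take $\theta_t=r/4$. Thus $J'\le2L'+4MY/\bar W$ on $\mathcal E$. By (5),

$$\text{opt(FA)}\le672MY+\bar W(80L'+40\,\Xi)\quad\text{on }\mathcal E. \tag{6}$$

The bound in expectation follows from (6), (3) and Lemma 3.1(b),(d).

For the second bound, let $X$ be the number of accounts opened and $R^{\rm pr}$ the total reward of probes. Since $1+R\le e^R$, we have $\mathbb E[2^Xe^{-R^{\rm pr}}]\le1$. So $Y\le2\,\text{REW}+2\ln(1/\delta)$ with probability at least $1-\delta$. Combine this with (6), the tail bound on $\Xi$, and Lemma 3.1(c). $\square$

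## C.2 Proof of Claim 4

Fix a block and drop its subscript. Write $|I|=2h$, so that $G=8h\theta$ and $q=hr/\bar W$.

Let $\tau$ be the first round in the first half of $I$ that is clear and in which an account for $a$ is opened. Set $\tau=\infty$ if there is none, and let $p=\Pr(\tau<\infty)$. Each clear round opens such an account with conditional probability at least $r/\bar W$. Summing over the first half gives

$$p\ge q\Pr(\mathcal C\cap\{\tau=\infty\})\ge q(\Pr(\mathcal C)-p),\qquad\text{so}\qquad p\ge\frac q{1+q}\Pr(\mathcal C). \tag{7}$$

On $\{\tau<\infty\}$, apply Claim 1 with $\Lambda=\lambda_\tau+\mu\mathbf 1$ and $\mu=r/(64\|c\|_1)$. Round $\tau$ is clear, so $\Lambda\cdot c\le r/32$. Markov's inequality gives $\Pr(\mathcal T^c\mid\mathcal F_\tau)\le1/16$. Hence, with conditional probability at least $1/2$, both $\mathcal T$ and the conclusion of Claim 1 hold. Assume that they do.

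**Case 1: some round of $I$ after $\tau$ is not regular.** Then some price rose by more than $\mu$ during $I$. By Lemma 3.1(b), the payments during $I$ are at least $\beta\mu\ge G/64$.

**Case 2: all these rounds are regular.** Then there are at least $h/2$ services in $I$ after $\tau$, and every such service goes to a high account. An index changes only when its account is served. So each account served there was either high at the start of round $\tau$, or was opened in round $\tau$ or later.

Let such an account have statistics $(S,N)$ at the start of round $\tau$, taken to be $(0,0)$ if it is not yet open. Suppose it then gains income $\Delta S$ and is served $k\ge1$ times in $I$. It is high at the last of these services, so $\theta(N+k)\le S+\Delta S$. Summing over the accounts gives

$$G/16=\theta h/2\le A_\tau+(\text{income during }I).$$

Since $A_\tau\le G/32$, the income during $I$ is at least $G/32$.

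In both cases, income plus payments during $I$ is at least $G/64$. Its expectation is thus at least $pG/128$. Over disjoint intervals, income plus payments totals at most $2Y$. Hence $\sum_bp_bG_b\le256\,\mathbb E[Y]$, and (7) completes the proof. $\square$

## C.3 Proof of Claim 5

By Claim 3, the blocks with $\lambda_{T+1}\cdot c_b>r_b/64$ have total value at most $512MY$.

Consider any other block for which $\mathcal E\cap\mathcal T_b\cap\mathcal C_b^c$ holds, and write $|I_b|=2h$. All prices stay below $\kappa$, and the first two conditions for a clear round always hold. So $A_t>G_b/32$ for some $t$ in the first half of $I_b$.

Let $k_b$ count the rounds $s\in I_b$ with $\iota_s\ge\theta_b$. Let $Y_b$ be the total income of the accounts that close during $I_b$. We show that

$$G_b/32\le2\theta_bk_b+Y_b. \tag{8}$$

If a high account exists at the start of every round of $I_b$ from $t$ on, then $\mathcal T_b$ gives $k_b\ge h/2$. In that case $2\theta_bk_b\ge G_b/8$.

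Otherwise, let $t'\in I_b$ be the first round after $t$ that starts with no high account. Every service in $[t,t')$ is counted by $k_b$. Take an account that is high at $t$, with statistics $(S,N)$.

- If it closes before $t'$, its contribution to $A_t$ is at most its contribution to $Y_b$.
- If not, it is served $k\ge1$ times in $[t,t')$ and its index drops below $\theta_b$. Then $S<\theta_b(N+k+1)$, so its contribution to $A_t$ is less than $2\theta_bk$.

Summing over these accounts proves (8).

Each account closes at most once, so $\sum_bY_b\le Y$. Claim 2 gives $\sum_b2\theta_bk_b\le MY$. By (8), these blocks have total value at most $32(M+1)Y\le64MY$. $\square$

## C.4 Proofs of Lemma 4.2 and Theorem 4.1

**Lemma 4.2.** Put $w_b=\min\{q_b,1/M\}$, so that $w_b\le2q_b/(1+q_b)$. We have $\Pr(\mathcal E\cap\mathcal T_b)\ge1-1/128-1/16\ge1/2$. Claims 4 and 5 give

$$\frac12\sum_bw_bG_b\le\sum_bw_bG_b\Pr(\mathcal C_b)+\frac1M\sum_bG_b\Pr(\mathcal E\cap\mathcal T_b\cap\mathcal C_b^c)\le(512+576)\,\mathbb E[Y].$$

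Finally, $\mathbb E[Y]=\mathbb E[\text{REW}]$. $\square$

**Theorem 4.1.** Lemma 3.1(d) gives the first two terms. It also gives the third if $V<20L'$. So assume $V\ge20L'$.

FA has at most $L+d$ constraints besides nonnegativity. Hence some optimal solution has at most $L+d$ nonzero entries. Split each nonzero $y_l(a)$ into $\lceil y_l(a)\|c^{(l)}(a)\|_1/\beta\rceil$ equal parts. The number of parts is at most $L+d+dB/\beta\le5L'$.

Round each part down to an even integer, discard zeros, and place the remaining parts consecutively in their pieces. Rounding loses at most $2$ in value per part. The result is a plan with at most $5L'$ blocks and value at least $V/2$.

If the blocks with $q_b\ge1/M$ have total value at least $V/4$, the sum in Lemma 4.2 is at least $V/(4M)$. Otherwise the remaining blocks have total value at least $V/4$. By the Cauchy–Schwarz inequality, they contribute at least

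$$\frac1{2\bar W}\cdot\frac{(V/4)^2}{5L'}=\frac{V^2}{160L'\bar W}.\qquad\square$$

## C.5 Proof of Lemma 4.4

**Parameters.** Put $\sigma=\max\{n,V/\eta_{\max}\}\le T$, $r=V/\sigma$ and $c=B/\sigma$. Both $r$ and $c$ lie in $[\eta_{\min},\eta_{\max}]$, and at least one of them equals $\eta_{\max}$. Let

$$m=\min\{\lfloor(L-1)/2\rfloor,\lfloor\sigma/2\rfloor\},\qquad\ell=\lfloor\sigma/(2m)\rfloor,\qquad s=\lfloor T/\sigma\rfloor.$$

Then

$$\frac\sigma4\le m\ell\le\frac\sigma2,\qquad m\ell s\le\frac T2,\qquad\frac{rn}{sK}\le\frac{2V}W. \tag{9}$$

Moreover, $m\ge L/4$ or $\ell=1$. In either case, $1+r\ell\le2(1+V/L)$.

**The instances.** Split the last $m\ell s$ rounds into $m$ epochs, each made of $s$ slots of length $\ell$. In each epoch, choose a *hidden* (slot, arm) pair independently and uniformly.

Let $\xi_1,\dots,\xi_T$ be independent and uniform on $[0,1]$. A pull of a hidden pair in round $t$ has reward $\mathbf 1(\xi_t\le r)$ and consumes $\mathbf 1(\xi_t\le c)$ of every resource. Every other non-null pull is a *background* pull, with reward $\mathbf 1(\xi_t\le\eta_{\min})$ and consumption $\mathbf 1(\xi_t\le\eta_{\max})$.

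An epoch is *found* when its hidden pair first pays a reward. Let $F$ count the found epochs. In the adaptive version, the hidden arm returns to the background as soon as its epoch is found. Both versions have at most $2m+1\le L$ pieces.

**Few epochs are found.** Call a non-null pull *marked* if $\xi_t\le r$. An unmarked pull of a hidden pair has exactly the background outcome, because $r$ or $c$ equals $\eta_{\max}$.

Fix an epoch. Condition on the algorithm's random seed, on all $\xi_t$, and on the earlier hidden pairs. Consider the run that receives only background outcomes in this epoch. List the distinct pairs that receive a marked pull, in order of first occurrence. Say there are $k\le sK$ of them.

The true run agrees with this run until the epoch is found. So the epoch is found with probability $k/(sK)$. The $i$-th listed pair receives a marked background pull in the true run unless the hidden pair is among the first $i$. The expected number of marked background pulls in the epoch is therefore at least

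$$\sum_{i=1}^k\Big(1-\frac i{sK}\Big)=k\Big(1-\frac{k+1}{2sK}\Big)\ge\frac k4,$$

where we used $sK\ge2$.

Now remove the conditioning. A background pull has mean consumption $\eta_{\max}$, so the expected number of background pulls is at most $n$. The expected number of marked ones is at most $rn$. Summing over epochs and using (9) gives, in both versions,

$$\mathbb E[F]\le\frac{4rn}{sK}\le\frac{8V}W. \tag{10}$$

**Part (a).** Playing all hidden pairs is feasible for FA and has value $m\ell r\in[V/4,V/2]$. Background arms add at most $V_0\le V$.

The algorithm's expected background reward is at most $V_0$. A hidden pair pays nothing before it is found, pays $1$ when it is found, and pays at most $r\ell$ in conditional expectation afterwards. Thus

$$\mathbb E[\text{REW}]\le V_0+2(1+V/L)\,\mathbb E[F]. \tag{11}$$

Insert (10), and fix a choice of hidden pairs on which the expected reward is at most its average.

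**Part (b).** In the adaptive version, $\mathbb E[\text{REW}]\le V_0+\mathbb E[F]\le V_0+8V/W$. If $\ell=1$, no slot is shortened and $\text{opt(FA)}\ge V/4$. Otherwise $\mathbb E[F]\le L/8\le m/2$, and hence $\mathbb E[\text{opt(FA)}]\ge r\ell(m-\mathbb E[F])\ge V/8$. $\square$

## C.6 Proof of Theorem 4.5

**Upper bounds.** Here $L'\le2L$ and $\bar W=32W$. Lemma 3.1(d) and (2) give ratio $O(Q)$ in both models. On adaptive instances, Theorem 3.2 and $\mathbb E[\text{REW}]\gtrsim V_0$ give ratio $O(M+LW/V_0)=O(M+Z^2)$. On oblivious instances, Theorem 4.1 gives

$$\frac V{\mathbb E[\text{REW}]}\lesssim M+\min\Big\{\frac V{V_0},\frac{LW}V\Big\}\le M+Z.$$

**The polynomial terms.** Let $\rho=\min\{Z,Q\}$. If $\rho\ge1$, apply Lemma 4.4(a) with $V=\rho V_0$. The expected reward is at most $V_0(1+16\rho/W+16\rho^2/Z^2)\le33V_0$. Hence $\mathrm{CR}_{\rm obl}\ge\rho/132$.

Likewise, let $\rho=\min\{Z^2/64,Q\}$. If $\rho\ge1$, Lemma 4.4(b) with $V=\rho V_0$ gives $\mathrm{CR}_{\rm ad}\ge\rho/72$.

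It remains to prove $\mathrm{CR}_{\rm obl}\gtrsim M$. Since $\mathrm{CR}_{\rm ad}\ge\mathrm{CR}_{\rm obl}$, this also covers the cases $\rho<1$. Both constructions below have deterministic outcomes and phases of $\lfloor n\rfloor$ rounds. Assumption 2.2 leaves enough rounds and pieces for them.

**The term $1+\log\kappa$.** Let $k=\lfloor\log_2\kappa\rfloor$. Every pull consumes $\eta_{\max}$ of every resource. In instance $j\in\{0,\dots,k\}$, all arms pay $2^i\eta_{\min}$ in phase $i=0,\dots,j$, and $\eta_{\min}$ afterwards.

Let $x_i$ be the expected number of pulls in phase $i$. It is the same on all instances $j\ge i$, and $\sum_ix_i\le n$. Instance $j$ has $\text{opt(FA)}\ge2^{j-1}V_0$. Summing the reciprocal ratios over all instances gives at most

$$\sum_{j=0}^k2^{1-j}\Big(1+\sum_{i\le j}\frac{2^ix_i}n\Big)\le8.$$

Hence $\mathrm{CR}_{\rm obl}\ge(k+1)/8$.

**The term $\log d$.** Let $k=\lfloor\log_2d\rfloor\le\kappa$. Label $2^k$ of the resources by binary strings, and draw a string $z$ uniformly. In phase $j=1,\dots,k$, arm $a\in\{0,1\}$ pays $\eta_{\max}$. It consumes $\eta_{\max}$ of each resource with prefix $z_1\cdots z_{j-1}a$, and $\eta_{\min}$ of the others. All other pulls pay $\eta_{\min}$ and consume $\eta_{\max}$ of every resource.

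The feedback through phase $j$ does not depend on $z_j$. So a pull consumes on average at least $\eta_{\max}/2$ of resource $z$. The expected reward, averaged over $z$, is thus at most $2B$.

FA can use arm $1-z_j$ for $n/2$ rounds in each phase $j$. The heavily used sets of resources are disjoint, so each load is at most $B/2+k\eta_{\min}n/2\le B$. The value is $kB/2$, and hence $\mathrm{CR}_{\rm obl}\ge k/4$. $\square$

## C.7 Proof of Theorem 4.6

(a) Here $\bar W\lesssim W\ln y\,(\ln\ln y)^2$. Repeat the oblivious upper bound of Appendix C.6 with this value.

(b) Take $d=\eta_{\max}=1$, $K=2$, $B=\kappa=2^J$ and $L=M=2J+7$. Then $n=B$ and $V_0=1$. Put $T^{(j)}=2^jJLn$ for $j=0,\dots,J$.

On the all-background instance of Appendix C.5, the algorithm makes at most $n$ pulls in expectation. So for some $j\ge1$ it makes at most $n/J$ pulls in expectation during $(T^{(j-1)},T^{(j)}]$. Choose the horizon $T=T^{(j)}$. Both assumptions hold, $\log_2(T/n)\le2J$, and $W=2^{j+1}JL$.

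Use the oblivious construction of Appendix C.5 with $V=\sqrt{JLW}=\sqrt J\,Z$. We have $L\le V\le W$. We also have $V\le B$, because $2J^2L^2\le2^J$ for $J\ge22$. By (9), all epochs lie in $(T^{(j-1)},T^{(j)}]$.

The algorithm does not know $T$, so it follows its all-background run until the first epoch is found. That run makes at most $rn/J$ marked pulls in the epochs, in expectation. Each of them hits a hidden pair with probability $1/(sK)$. Hence $\Pr(F\ge1)\le2V/(JW)$.

Condition on everything up to the end of the first found epoch. The proof of (10) bounds the expected number of later found epochs by $8V/W\le8$. Therefore $\mathbb E[F]\le18V/(JW)$, and (11) gives

$$\mathbb E[\text{REW}]\le1+\frac{72V^2}{JLW}=73.$$

Since $\text{opt(FA)}\ge V/4$, the ratio is at least $\sqrt J\,Z/292$. Finally, $Z\ge M$, so Theorem 4.5 gives $\mathrm{CR}_{\rm obl}=O(Z)$ at this horizon. $\square$
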